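# The Price of Asking: Minimax Query Complexity of Collaborative Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In query-based collaborative reinforcement learning (Zhang et al., 2026), a learner with offline data requests simulator samples at chosen state-time pairs, while a fixed collaborator picks the actions. We ask what a given collaborator and dataset are worth before any outcome is seen. For every stage-independent collaborator and table of offline counts, we determine the minimax number of queries over time-inhomogeneous tabular MDPs, for both adaptive and non-adaptive learners. The bounds hold for accuracies below a threshold that depends on neither source. They match up to universal constants in the query count and in the accuracy. Without offline data, the answer is governed by the collaborator's coupon-collector times. With offline data, the adaptive cost can fall exponentially in the offline sample size while the non-adaptive cost stays at the same order. We also find the best attainable accuracy when the collaborator never plays some actions. The optimal algorithm is greedy and uses no exploration bonus.

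## 1 Introduction

Zhang et al. (2026) recently proposed a model in which offline data are supplemented through a collaborator. The learner names a state and a stage, the collaborator draws an action from its own policy, and a simulator reports the outcome. Their query bounds are instance-dependent, so they involve gaps and variances of the unknown MDP.

Someone deciding whether to engage a collaborator does not know these quantities. What is available is the collaborator's policy and the number of offline records for each action. We therefore fix these two sources and take the worst case over the MDP alone:

*How many queries to this particular collaborator does this particular dataset require?*

A natural guess is to query each state until its least-observed action reaches a target count. This is correct for the coefficient of $\log(1/\delta)$, but it misses a second cost. At every stage, some actions look better than they are, and the learner must collect enough data to refute them. Since it cannot request these actions, it has to wait for the collaborator to play them. We show that these two costs together give the complete answer.

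**Contributions.** Let $H$, $S$ and $A$ denote the horizon and the numbers of states and actions.

- **A formula for the query complexity.** Theorems 4.1 and 6.1 give matching bounds for adaptive and for non-adaptive learners. No logarithmic factor is lost, either in the number of queries or in the offline sample size.
- **A coupon-collector law.** Let $\mathrm{cc}_s$ be the expected time until the collaborator has played every action at $s$. Without offline data, the complexity is of order
$$\frac{H^3}{\epsilon^2}\sum_s\Big(H\,\mathrm{cc}_s+\frac{\log(1/\delta)}{\min_a\pi^c(a\mid s)}\Big).$$
- **The attainable accuracy.** When some actions are never played, the minimax accuracy limit depends only on the $A$ smallest offline counts among them.
- **Offline data make adaptivity valuable.** Without offline data, adaptivity saves at most a factor $O(\log\min\{S,A\})$. With offline data, it can save a power of $S$.

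## 2 Related Work

**Collaborative and hybrid identification.** The worst-case lower bound of Zhang et al. (2026) is $\Omega(H^3S/(p^c_{\min}\epsilon^2))$, where $p^c_{\min}$ is the least action probability. It concerns the coefficient of $\log(1/\delta)$ as $\delta\to0$, for one constructed collaborator and no offline data. Their upper bound tracks a local quadratic benchmark. It inflates the query count and discounts the offline data by factors involving the log-cardinality of a policy class, which can reach $HS\log A$. In bandits, asymptotic instance-dependent theories exist for actions drawn by mediators (Poiani et al., 2023) and for offline data (Agrawal et al., 2023).

**Sharp rates in tabular RL.** Zurek and Chen (2026) settle discounted and average-reward learning up to constants for a non-adaptive generative model. Zamir et al. (2026) remove all logarithms from the leading term of the expected episodic regret. They deduce a bound of $O(H^3SA\log(1/\delta)/\epsilon^2)$ episodes for small $\epsilon$ and $\delta\ge e^{-SAH}$. Like them, we use time-uniform Bernstein bounds, average errors against the optimal occupancy, and validate randomly chosen iterates. In both works the learner selects the actions and has no offline data.

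**Adaptive sampling.** For $\epsilon$-best-arm identification, adaptivity saves a logarithm (Even-Dar et al., 2006; Mannor and Tsitsiklis, 2004). Li, Fan and Hong (2023) showed that greedy sampling, with or without a warm-up, already avoids this logarithm in ranking and selection. Our algorithm carries their idea to MDPs with uncontrolled actions. Maiti et al. (2026) find polynomial adaptivity gaps in linear bandits. When both contexts and actions can be chosen, and the context law is known, non-adaptive context selection is minimax optimal (Shahverdikondori et al., 2026).

## 3 Setup

**Tabular MDPs.** We consider time-inhomogeneous MDPs with rewards in $[0,1]$ and a known initial distribution $\rho$. A *row* is a triple $x=(h,s,a)$. It produces a reward and next state $(R,S')$, with mean reward $r_x$ and transition law $P_x$. Policies are deterministic. We write $V_h^\pi(s)$ and $V_h^\star(s)$ for value functions, and $V^\pi$ and $V^\star$ for values started from $\rho$. The occupancy of $\pi$ is $d^\pi$, that of a fixed optimal policy is $d^\star$, and $\langle d,g\rangle=\sum_xd_xg_x$.

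**The two sources.** The offline data contain $m_{sa}\ge0$ independent observations of each row $(h,s,a)$. Zhang et al. reduce offline trajectories to such row-wise samples by trimming. A query at $(h,s)$ draws an action $a$ with known probability $p_{sa}=\pi^c(a\mid s)$, and returns it with a fresh observation of $(h,s,a)$. The tables $m$ and $p$ do not depend on $h$. They are otherwise arbitrary and may contain zeros.

**Minimax query complexity.** An algorithm is $(\epsilon,\delta)$-PAC if, on every MDP, it stops almost surely and returns $\widehat\pi$ with $\mathbb P(V^\star-V^{\widehat\pi}\le\epsilon)\ge1-\delta$. Let $\tau_{hs}$ be its number of queries at $(h,s)$. Define
$$N_{\rm ad}=\inf_{\text{PAC algorithms}}\ \sup_{\text{MDPs}}\ \mathbb E\sum_{h,s}\tau_{hs}.$$
Define $N_{\rm na}\ge N_{\rm ad}$ in the same way over *non-adaptive* algorithms, whose $\tau_{hs}$ are numbers fixed before any outcome is seen. An empty infimum is $+\infty$.

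Write $L=\log(1/\delta)$. Throughout, we assume
$$S\ge3,\quad A\ge2,\quad H\ge8\lceil\log_AS\rceil,\quad\delta\le\frac1{100},\quad\epsilon\le\frac{10^{-5}}{H+S+\log A}.\tag{1}$$
The symbols $\lesssim$ and $\asymp$ hide universal constants only.

## 4 A Key Quantity Governing the Query Cost

Fix a scale $T>0$, which will be of order $H^3/\epsilon^2$. For integers $n\ge0$, let
$$f_s(n)=\sum_a\exp\Big(-\frac{m_{sa}+np_{sa}}T\Big),\qquad F_s(n)=\min\{1,f_s(n)\}\,\mathbf 1\{f_s(n)\ge1/A\}.$$
Both functions are nonincreasing in $n$. Informally, $F_s(n)$ is the chance that state $s$ still holds a misleading estimate after $n$ queries. Chances below $1/A$ are dropped because a policy has only $A$ options per step with which to reach such a state.

Define three per-stage costs:
$$\mathsf C_{\rm ad}(T)=\min\Big\{k\ge0:\ \frac1{k+1}\sum_{n=0}^k\sum_sF_s(n)\le\frac12\Big\},$$
$$\mathsf C_{\rm na}(T)=\min\Big\{\sum_sn_s:\ \sum_sF_s(n_s)\le\frac12\Big\},\qquad\mathsf D(\nu)=\sum_s\max_a\frac{(\nu-m_{sa})_+}{p_{sa}}.$$
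The minima are over nonnegative integers, with $\min\varnothing=\infty$. We set $0/0=0$ and $y/0=\infty$ for $y>0$. The quantity $\mathsf D(\nu)$ is the cost of raising every expected count to $\nu$.

**Theorem 4.1 (Minimax lower bound).** *Let $c_0=10^{-9}$ and $T_-=c_0H^3/\epsilon^2$. For $\bullet\in\{{\rm ad},{\rm na}\}$,*
$$N_\bullet\gtrsim H\big[\mathsf C_\bullet(T_-)+\mathsf D(T_-L/H)\big].$$

**Interpretation.** The non-adaptive cost charges in full for every query. The adaptive cost charges only $F_s(n)$ for the next query at $s$, because that query is needed only if the state is still misleading. A misleading state matters when it attracts the empirically optimal policy. This suggests sending queries wherever that policy goes.

## 5 Algorithm Overview

Let $C_0$ be a large universal constant. Put $t=C_0H^2/\epsilon^2$, $T_+=Ht$ and $\nu=t(H+L)/3$. In this section $f_s$ and $F_s$ use $T=T_+$.

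**Splitting the data.** Number the observations of each row in order of arrival, with the offline ones first. Odd-numbered observations are used for training and even-numbered ones for validation. A row with too few observations receives an arbitrary estimate.

**Warm-up.** Query each $(h,s)$ exactly $b_s=\max\{b_s',b_s''\}$ times, where $b_s''=\lceil\max_a(tL-m_{sa})_+/p_{sa}\rceil$. There are two tunings of $b'$ and of the number of rounds $K$.

- *Adaptive:* $b_s'=\min\{n:f_s(n)\le1/2\}$ and $K=\mathsf C_{\rm ad}(T_+)+1$.
- *Non-adaptive:* $b'$ is a minimizer in $\mathsf C_{\rm na}(T_+)$ and $K=1$.

**Greedy rounds.** For $k=1,\dots,K$:

1. Bring the number of queries at each $(h,s)$ up to $b_s+n_{hs}^k$, where $n_{hs}^k=\lfloor\sum_{j<k}\widehat d_h^{\,j}(s)\rfloor$.
2. Form the empirical MDP from all training observations, and compute an optimal policy $\pi_k$ by backward induction.
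3. Compute the occupancy $\widehat d^{\,k}$ of $\pi_k$ in that MDP, with state marginals $\widehat d_h^{\,k}(s)$.

**Output.** Draw $\lceil\log_2(10/\delta)\rceil$ candidates independently and uniformly from $\pi_1,\dots,\pi_K$. Form an empirical MDP from the first $\lceil\nu/5\rceil$ validation observations of each row. Return the candidate with the largest value in it.

The running time is polynomial in $H$, $S$, $A$, $K$ and the amount of data.

## 6 Theoretical Guarantees

**Matching upper bound.**

**Theorem 6.1 (Minimax optimality of greedy querying).** *For $\bullet\in\{{\rm ad},{\rm na}\}$, the corresponding tuning is $(\epsilon,\delta)$-PAC and always uses at most*
$$H\big[2\,\mathsf C_\bullet(T_+)+\mathsf D(2T_+L/H)\big]$$
*queries, provided this quantity is finite.*

All three costs are nondecreasing in their arguments. Theorems 4.1 and 6.1 therefore agree after multiplying $\epsilon$ and the query count by universal constants.

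**The worth of a collaborator.**

**Corollary 6.2 (Coupon-collector law).** *Suppose $m=0$ and all $p_{sa}>0$. Let $\mathrm{cc}_s$ be the expected number of draws from $\pi^c(\cdot\mid s)$ needed to see every action. Then*
$$N_{\rm ad}\asymp\frac{H^3}{\epsilon^2}\sum_s\Big(H\,\mathrm{cc}_s+\frac L{\min_ap_{sa}}\Big),\qquad N_{\rm na}\lesssim\log(\min\{S,A\})\,N_{\rm ad}.$$

The second term has the form of the worst-case rate in Zhang et al. At fixed confidence, the first term is larger by a factor of order between $H$ and $H\log A$. For the uniform collaborator, the complexity is $\Theta\big(H^3SA(H\log A+L)/\epsilon^2\big)$, with no $\log S$ or $\log H$.

**The limit set by unsupported actions.** Suppose some pairs $(s,a)$ have $p_{sa}=0$. List their offline counts as $m_{(1)}\le\dots\le m_{(U)}$, and put
$$\epsilon_\star^2=H^2\max_{k\le\min\{A,U\}}\frac{H\log(k+1)+L}{m_{(k)}}.$$

**Corollary 6.3 (Attainable accuracy).** *There are universal $c,C>0$ such that, under (1), $N_{\rm na}<\infty$ if $\epsilon\ge C\epsilon_\star$, and $N_{\rm ad}=\infty$ if $\epsilon\le c\epsilon_\star$.*

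**The exchange rate between records and queries.**

**Corollary 6.4 (Exponential savings require adaptivity).** *Let $S=A\ge8$, $\delta=1/100$ and $m_{sa}\equiv m$. At each state, let one action have probability $p\in(0,A^{-2}]$ and let the others be equally likely. Put $\bar N=H^4S/(p\epsilon^2)$ and $u=m\epsilon^2/H^3$. If $u\le(c_0/2)\log A$, then*
$$\bar Ne^{-u/c_0}\lesssim N_{\rm ad}\lesssim\bar Ne^{-u/C_0},\qquad N_{\rm na}\asymp\bar N\log A.$$
*In particular, for the largest admissible $m$, we have $N_{\rm na}/N_{\rm ad}\gtrsim S^c$ with a universal $c>0$.*

Here the offline data act as a screening test. They show the learner at which few states the rare action is worth waiting for.

## 7 Summary

The minimax cost of collaboration has two parts. One brings every action to a count of order $H^2\log(1/\delta)/\epsilon^2$. The other refutes misleading estimates, and it becomes a coupon-collector time when there are no offline data. A warm-up followed by greedy querying pays both optimally.

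The formula does not cover stage-dependent collaborators or counts, where stages can trade accuracy against each other. It also does not cover accuracies coarser than (1). We leave both cases open, and we have not optimized the constants.

## A Proofs of Main Results

### A.1 Proof of Theorem 4.1

We bound the two terms separately. Let $T=T_-$ and $J=\lfloor H/6\rfloor\ge H/12$, and fix a start state $o$.

**Claim.** *Let $\mathcal H\subseteq\{3,6,\dots,3J\}$ have at least $J/2$ elements. Let $K\ge1$ and $b_{hs}\ge0$ be integers such that*
$$\sum_s\sum_{n=0}^{K-1}F_s(b_{hs}+n)>K/2\qquad\text{for all }h\in\mathcal H.$$
*Then every PAC algorithm satisfies $\mathbb E\sum_{h\in\mathcal H}\sum_s(\tau_{hs}-b_{hs})_+\ge K|\mathcal H|/100$ on some MDP started at $o$.*

The Claim gives both $\mathsf C$ terms. For adaptive algorithms, take all $J$ stages, $b=0$, and any integer $1\le K\le\mathsf C_{\rm ad}(T)$. This yields $N_{\rm ad}\ge H\mathsf C_{\rm ad}(T)/1200$.

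For a non-adaptive algorithm, take $K=1$ and $b_{hs}=\tau_{hs}$. The conclusion is then false, so fewer than $J/2$ of the $J$ stages have $\sum_sF_s(\tau_{hs})>1/2$. Each remaining stage uses at least $\mathsf C_{\rm na}(T)$ queries. Hence $N_{\rm na}\ge H\mathsf C_{\rm na}(T)/24$.

We now prove the Claim.

**Grouping states into menus.** Fix $h\in\mathcal H$ and suppress it in the following notation. Let
$$G_s(n)=F_s(b_{hs}+n),\qquad I_s=\sum_{n<K}G_s(n),\qquad\ell_s=\#\{n<K:G_s(n)>0\}.$$
The cutoff in $F_s$ gives $I_s\ge\ell_s/A$. Set aside the two states with the smallest $I_s$. The remaining values sum to some $W>K/6$.

Sort the remaining states with $I_s>0$ by decreasing $\ell_s$. Cut the list into consecutive *menus* $M_1,M_2,\dots$ of size $A-1$, where the last may be smaller. Put
$$W_j=\sum_{s\in M_j}I_s,\qquad\bar\ell_j=\max_{s\in M_j}\ell_s,\qquad\omega_j=W_j+\bar\ell_j.$$
We have $\bar\ell_1\le K<6W$ and $W_j\ge(A-1)\bar\ell_{j+1}/A\ge\bar\ell_{j+1}/2$. Therefore
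$$\Omega:=\sum_j\omega_j\le9W.\tag{2}$$

**The MDPs.** States may have different roles at different stages. At each stage one state is a *sink*, which leads to the next sink and never pays. Unused states behave like the sink. Put $q=1/H$ and $\theta=12000\epsilon/H\le1$. For $h\in\mathcal H$, the block of stages $h-2,h-1,h$ works as follows.

- At stage $h-2$, every action at $o$ leads to *hub* $j$ with probability $\omega_j/\Omega$. There are at most $S-2$ hubs.
- At hub $j$, there is one action leading to each state of $M_j$. All other actions, of which there is at least one, lead to a *pass* state. The pass state and the sink of stage $h$ are the two states set aside above.
- At stage $h$, the process either falls into the sink or returns to $o$. The falling probability is $q(1-\theta/2)$ at the pass state, $q(1-\theta)$ at a *planted* row, and $q$ at every other row of a menu state.

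Blocks with $h\notin\mathcal H$ return to $o$ surely. From stage $3J+1$ on, $o$ is absorbing and pays $1$. All other rewards are zero.

**The prior.** Treat the menus $(h,j)$ independently. With probability $1/2$, plant nothing. Otherwise, draw $(s,n)$ with $s\in M_j$ and $n<K$, with probability $G_s(n)/W_j$. Then plant $(h,s,a)$ with probability $z_a/\sum_{a'}z_{a'}$, where
$$z_a=\exp\big(-(m_{sa}+(b_{hs}+n)p_{sa})/T\big).$$
Expectations below include this prior.

**Accuracy forces correct choices at most hubs.** The correct destination from hub $j$ is the planted state if there is one, and the pass state otherwise. Let $e_{hj}$ indicate that the output policy chooses a wrong destination, and let $e_h=\sum_j\omega_je_{hj}/\Omega$.

The value of a policy is $H-3J\ge H/2$ times the product of its block survival probabilities, each of which is at least $1-q$. In block $h$, the survival probability of the output is at least $q\theta e_h/2$ below the optimum. Telescoping the products and using $(1-q)^J\ge5/6$ gives
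$$V^\star-V^{\widehat\pi}\ge\frac\theta5\sum_{h\in\mathcal H}e_h.$$
Since $|\mathcal H|\ge H/24$, the PAC property implies
$$\mathbb E\sum_{h\in\mathcal H}e_h\le\delta|\mathcal H|+5\epsilon/\theta\le|\mathcal H|/50.\tag{3}$$

**Correct choices require queries.** Fix $(h,j)$. Let $\mathbb P_0$ and $\mathbb P_1$ be the laws conditional on this menu having no planted row and having one, respectively. Let $\mathbb P_{s,n}$ be the law conditional on the draw $(s,n)$. For $s\in M_j$ and $n<\ell_s$, consider
$$B_{s,n}=\{\tau_{hs}>b_{hs}+n\}\cup\{\text{the output sends hub }j\text{ to }s\}.$$

Generate the answers to all queries in advance. The event $B_{s,n}$ is determined by the algorithm's random seed, the offline data, the answers at all other pairs, and the first $b_{hs}+n$ answers at $(h,s)$. On these data,
$$\frac{d\mathbb P_{s,n}}{d\mathbb P_0}=\frac{\sum_az_a\Lambda_a}{\sum_az_a},$$
where $\Lambda_a$ is the likelihood ratio for planting $(h,s,a)$.

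One observation of a planted row has $\chi^2$-divergence $\kappa=\theta^2/(H-1)\le1/T$ from an ordinary one. Hence
$$\mathbb E_0\Lambda_a^2=(1+\kappa)^{m_{sa}}(1+p_{sa}\kappa)^{b_{hs}+n}\le1/z_a.$$
Each answer concerns only one action, so $\mathbb E_0\Lambda_a\Lambda_{a'}=1$ for $a\ne a'$. The second moment of the likelihood ratio is thus at most $1+1/\sum_az_a\le2/G_s(n)$.

Under $\mathbb P_{s,n}$, the event $\{e_{hj}=0\}$ implies $B_{s,n}$. The Cauchy–Schwarz inequality now gives
$$\mathbb P_0(B_{s,n})\ge\tfrac12G_s(n)\,\mathbb P_{s,n}(B_{s,n})^2\ge G_s(n)\big(\tfrac12-\mathbb P_{s,n}(e_{hj}=1)\big).$$
Summing over $s\in M_j$ and $n<\ell_s$, we obtain
$$\mathbb E_0\sum_{s\in M_j}(\tau_{hs}-b_{hs})_++\bar\ell_j\,\mathbb P_0(e_{hj}=1)\ge\frac{W_j}2-W_j\,\mathbb P_1(e_{hj}=1).$$
Since $\mathbb P=(\mathbb P_0+\mathbb P_1)/2$, it follows that
$$\mathbb E\sum_{s\in M_j}(\tau_{hs}-b_{hs})_+\ge W_j/4-\omega_j\,\mathbb Ee_{hj}.$$

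Sum over $j$ and apply (2). Because the left side is nonnegative and $W>K/6$,
$$\mathbb E\sum_s(\tau_{hs}-b_{hs})_+\ge W\big(\tfrac14-9\mathbb Ee_h\big)_+\ge\tfrac K6\big(\tfrac14-9\mathbb Ee_h\big).$$
By (3), the sum over $h\in\mathcal H$ is at least $K|\mathcal H|/100$. Some MDP in the support of the prior reaches this value, which proves the Claim.

**The confidence term.** This part adapts the construction of Domingues et al. (2021). Let $\nu_-=T_-L/H$. Make the two states with the smallest summands in $\mathsf D(\nu_-)$ absorbing, and call them *good* and *bad*. Label the other states by $\mathbb Z_{S-2}$, label the actions $0,\dots,A-1$, and start at state $0$. Let $a_s$ attain the maximum in the summand of $s$, and put $H_0=2\lfloor H/4\rfloor$.

At odd stages $h\le H_0$, action $a$ moves $s$ to $As+a\bmod(S-2)$. At even stages $h\le H_0$, action $a_s$ is a gamble that leads to good or bad with probability $1/2$ each, and the other actions stay in place. Rewards vanish through stage $H_0$. Afterwards all states are absorbing. Good pays $1$, bad pays $0$, and the others pay $1/2+\eta$, where $\eta=3\epsilon/H$.

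In this MDP, a policy is $\epsilon$-optimal exactly when it never gambles. Every labelled state is reachable at every even stage in $[2\lceil\log_AS\rceil,H_0]$, and by (1) there are at least $H/8$ such stages. Fix such a pair $(h,s)$ and raise the winning probability of its gamble to $1/2+2\eta$. A policy that never gambles is then not $\epsilon$-optimal.

We apply Lemma 1 of Kaufmann et al. (2016). It states that the sum of expected sample counts times per-sample KL divergences is at least the binary divergence between the two probabilities of any event determined at stopping. In the unmodified MDP, this gives
$$(m_{sa_s}+p_{sa_s}\mathbb E\tau_{hs})\,\mathrm{kl}(\tfrac12,\tfrac12+2\eta)\ge\mathrm{kl}(1-\delta,\delta)\ge L/2.$$
Here we may assume that the expected number of queries is finite. Since $\mathrm{kl}(\frac12,\frac12+2\eta)\le16\eta^2$, we get $m_{sa_s}+p_{sa_s}\mathbb E\tau_{hs}\ge\nu_-$.

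The labelled states carry at least a third of $\mathsf D(\nu_-)$. Summing over $(h,s)$ gives $N_{\rm na}\ge N_{\rm ad}\ge H\mathsf D(\nu_-)/24$. ∎

### A.2 Proof of Theorem 6.1

Let $T=T_+$. In this proof, hidden constants do not depend on $C_0$.

**The number of queries.** The algorithm uses at most $H(\sum_sb_s+K-1)$ queries. Since $tL\ge1$, we have $\sum_sb_s''\le\mathsf D(2tL)$. For the adaptive tuning, Lemma B.1 gives $\sum_sb_s'\le K-1$. The stated bound follows for both tunings.

Both tunings also satisfy
$$f_s(b_s)\le\tfrac12,\qquad\sum_s\sum_{n<K}F_s(b_s+n)\le K/2.\tag{4}$$
Define the expected counts $\mu_{sa}(n)=m_{sa}+(b_s+n)p_{sa}$. Then $\mu_{sa}(n)\ge\max\{T\log2,\,tL\}\ge\nu$.

**Two good events.** Generate in advance the action sequence of each pair and the training and validation sequences of each row. All these sequences are independent. Put $\alpha^2=\epsilon/(100H^3)$. By (1),
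$$H^2\alpha\le1,\qquad\nu\ge\nu\alpha^2\ge\frac{C_0}{300}(H+S+\log A+L).\tag{5}$$

Let $\mathcal E_1$ be the event that, for all $n\ge0$, each row has at least $\mu_{sa}(n)/2$ observations after $b_s+n$ queries at its pair. Let $X_i$ count action $a$ in the first $i$ queries. Then $\exp((1-e^{-1})p_{sa}i-X_i)$ is a supermartingale, and a violation of $\mathcal E_1$ makes it exceed $e^{\nu/8}$. Ville's inequality gives $\mathbb P(\mathcal E_1^c)\le HSAe^{-\nu/8}$. On $\mathcal E_1$, each half of a row has at least $\mu_{sa}(n)/5$ observations.

Let $\mathcal E_2$ be the event that $|\widehat r_x-r_x|\le\alpha$ and $\mathrm{TV}(\widehat P_x,P_x)\le\alpha$ for every row, both halves, and all sample sizes of at least $\nu/5$. Lemma B.4(a) and a union bound over subsets of states give $\mathbb P(\mathcal E_2^c)\le2^{S+1}HSAe^{-2\nu\alpha^2/5}$.

By (5), both failure probabilities are at most $\delta/10$ when $C_0$ is large.

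**Reduction to envelopes.** Let $\xi_x(N)$ be the centered average of $R+V_{h+1}^\star(S')$ over the first $N$ training observations of row $x$. Put
$$v_x=\mathrm{Var}_x\big(R+V_{h+1}^\star(S')\big)+H,\qquad Y_x(\mu)=\min\Big\{\frac1H,\ \sup_{N\ge\mu/5}\frac{\xi_x(N)^2}{v_x}\Big\}.$$
The functions $Y_x$ are nonincreasing and independent across rows. They do not depend on the algorithm's choices.

Work on $\mathcal E_1\cap\mathcal E_2$, and let $\xi_x^k$ be the error of row $x$ in round $k$. Since $|\xi_x^k|\le H\alpha\le1$ and $v_x\ge H$, we have
$$(\xi_x^k)^2\le v_x\,Y_x\big(\mu_{sa}(n_{hs}^k)\big).$$
Lemma B.2(b) gives
$$V^\star-V^{\pi_k}\le\langle d^\star+d^{\pi_k},|\xi^k|\rangle+\epsilon/25.$$

Call $(h,s)$ *open* in round $k$ if $F_s(b_s+n_{hs}^k)>0$. If it is not open, then $f_s(b_s+n_{hs}^k)<1/A$, so all its expected counts are at least $\nu':=\max\{\nu,T\log A\}$. On open pairs we replace $d^{\pi_k}$ by $\widehat d^{\,k}$. By Lemma B.2(a), this costs at most $H^3\alpha^2=\epsilon/100$.

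Lemmas B.3 and B.2(a) give $\langle d^\pi,v\rangle\le2H^2$ for every $\pi$, and $\langle\widehat d^{\,k},v\rangle\le3H^2$. By Cauchy–Schwarz and concavity of the square root,
$$\frac1K\sum_k(V^\star-V^{\pi_k})\le\sqrt{7H^2(Z_1+Z_2+Z_3)}+\frac\epsilon{20},\tag{6}$$
where
$$Z_1=\langle d^\star,Y(\nu)\rangle,\qquad Z_2=\max_\pi\langle d^\pi,Y(\nu')\rangle,$$
$$Z_3=\frac1K\sum_k\sum_{(h,s)\text{ open}}\widehat d_h^{\,k}(s)\max_aY_{hsa}\big(\mu_{sa}(n_{hs}^k)\big).$$
We show that each $Z_i\lesssim1/t$ with probability at least $1-\delta/10$.

**The optimal policy.** Put $\lambda=\nu/28$. Lemma B.4(b) gives $\mathbb Ee^{\lambda Y_x(\nu)}\le3$. Jensen's inequality within stages and independence across stages yield $\mathbb Ee^{\lambda Z_1}\le3^H$. Markov's inequality then gives $Z_1\lesssim(H+L)/\nu\lesssim1/t$.

**Pairs that are not open.** We have $Z_2=\sum_s\rho(s)U_1(s)$, where $U_{H+1}=0$ and
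$$U_h(s)=\max_a\big[Y_{hsa}(\nu')+P_{hsa}U_{h+1}\big].$$
Put $\lambda'=\nu'/28$. The variable $Y_{hsa}$ is independent of $U_{h+1}$. Bounding the maximum of exponentials by their sum and applying Jensen's inequality gives
$$\mathbb Ee^{\lambda'U_h(s)}\le3A\max_{s'}\mathbb Ee^{\lambda'U_{h+1}(s')}.$$
Thus $\mathbb Ee^{\lambda'Z_2}\le(3A)^H$, and Markov's inequality gives $Z_2\lesssim(H\log A+L)/\nu'\lesssim1/t$.

**Open pairs.** Define
$$X_{hs}(n)=\Big(\max_aY_{hsa}(\mu_{sa}(n))-\frac{14}T\Big)_+\mathbf 1\{F_s(b_s+n)>0\}.$$
For each $n$, the rounds with $n_{hs}^k=n$ have total weight $\sum\widehat d_h^{\,k}(s)\le2$, by the definition of $n_{hs}^k$. Also $n_{hs}^k<K$. Therefore
$$Z_3\le\frac{14H}T+2\sum_{h,s}\bar X_{hs},\qquad\bar X_{hs}=\frac1K\sum_{n<K}X_{hs}(n).$$

By (4), $F_s(b_s+n)=f_s(b_s+n)$ whenever the former is positive. Apply Lemma B.4(b) with $y_0=14/T$ and sum over actions to get
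$$\mathbb Ee^{\lambda X_{hs}(n)}\le1+2F_s(b_s+n).$$
Jensen's inequality, independence across pairs, and (4) now yield
$$\mathbb E\exp\Big(\lambda\sum_{h,s}\bar X_{hs}\Big)\le\exp\Big(\frac{2H}K\sum_s\sum_{n<K}F_s(b_s+n)\Big)\le e^H.$$
Hence $Z_3\lesssim H/T+(H+L)/\nu\lesssim1/t$ with the required probability.

**Selecting the output.** On the five events above, the right side of (6) is at most $\epsilon/8$ for large $C_0$. At least half of the $\pi_k$ are then $\epsilon/4$-optimal. One of them becomes a candidate, except with probability $\delta/10$.

The candidates are independent of the validation sequences. Fix a candidate $\pi$, and use tildes for the model built from the first $N=\lceil\nu/5\rceil$ entries of those sequences. Let $\xi_x^\pi$ be the centered average of $R+V_{h+1}^\pi(S')$ over these entries. Unrolling the Bellman equations gives $\widetilde V^\pi-V^\pi=\langle\widetilde d^\pi,\xi^\pi\rangle$. On $\mathcal E_2$, Lemma B.2(a) puts this within $\epsilon/100$ of $\langle d^\pi,\xi^\pi\rangle$.

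The latter is a sum of independent centered terms bounded by $H/N$. Its variance is at most $H^2/N$ by Lemma B.3. Bernstein's inequality gives
$$\mathbb P\big(|\langle d^\pi,\xi^\pi\rangle|>\epsilon/8\big)\le2e^{-N\epsilon^2/(200H^2)}\le2e^{-C_0L/3000}.$$
For large $C_0$, all candidates are thus evaluated within $\epsilon/4$, except with additional probability $\delta/10$. The output is then $3\epsilon/4$-optimal. The total failure probability is at most $7\delta/10$. ∎

### A.3 Proof of Corollary 6.2

Here $\mathsf D(\nu)=\nu\sum_s1/\min_ap_{sa}$. Since (1) gives $T_-\ge6$, the first statement follows once we show that $\mathsf C_{\rm ad}(T)\asymp T\sum_s\mathrm{cc}_s$ for $T\ge6$.

The coupon-collector formula (Flajolet et al., 1992) is
$$\mathrm{cc}_s=\int_0^\infty\Big(1-\prod_a(1-e^{-yp_{sa}})\Big)dy.$$
The integrand lies between $\frac12g_s(y)$ and $g_s(y)$, where $g_s(y)=\min\{1,\sum_ae^{-yp_{sa}}\}$. The region where $g_s<1/A$ contributes at most $1/(A\min_ap_{sa})\le\mathrm{cc}_s/2$ to $\int g_s$. Comparing sums with integrals, $\Sigma:=\sum_s\sum_{n\ge0}F_s(n)$ satisfies
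$$\tfrac12T\sum_s\mathrm{cc}_s\le\Sigma\le3T\sum_s\mathrm{cc}_s.$$

Lemma B.1 gives $\mathsf C_{\rm ad}\le2\Sigma$. For the converse, let $K=\mathsf C_{\rm ad}+1$. The same lemma gives $f_s(K)\le1/2$. As $m=0$, we have $f_s(n+n')\le f_s(n)f_s(n')$, so $F_s(n+K)\le F_s(n)/2$ for $n\ge K$. Hence
$$\Sigma\le3\sum_s\sum_{n<K}F_s(n)\le3K/2.$$
Since $\Sigma\ge3$, this gives $\mathsf C_{\rm ad}\ge\Sigma/3$.

For the second statement, take $b_s'$ from Lemma B.1 and $j=\lceil\log_2(2\min\{S,A\})\rceil$. Then $f_s(jb_s')\le2^{-j}$. If $A\le S$, every $F_s(jb_s')$ vanishes. Otherwise their sum is at most $1/2$. Thus $\mathsf C_{\rm na}\le j\,\mathsf C_{\rm ad}$. ∎

### A.4 Proof of Corollary 6.3

Suppose $\epsilon\ge C\epsilon_\star$ with $C$ large, and let $T=T_+$. Then $m_{(1)}\ge2TL/H$, so the $\mathsf D$ term is finite. Also $m_{(k)}\ge4T\log(k+1)$ for $k\le\min\{A,U\}$.

Let $\gamma_s$ be the contribution of these first $\min\{A,U\}$ pairs to $f_s$. The other unsupported pairs contribute at most $A(A+1)^{-4}<1/(2A)$ per state. For large $n$, therefore, $f_s(n)\le\gamma_s+1/(2A)$, which implies $F_s(n)\le2\gamma_s$. It follows that $\sum_sF_s(n)\le2\sum_{k\ge1}(k+1)^{-4}<1/2$. So $\mathsf C_{\rm na}(T)<\infty$, and Theorem 6.1 applies.

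Now suppose $\epsilon\le c\epsilon_\star$ with $c$ small, and let $T=T_-$. Then either $m_{(1)}<TL/H$, or $m_{(k)}\le\frac T2\log(k+1)$ for some $k\le A$. In the first case $\mathsf D(TL/H)=\infty$. In the second, each of $k$ pairs contributes at least $(k+1)^{-1/2}\ge1/A$ to $f_s(n)$ at its state, for every $n$. Then $\sum_sF_s(n)\ge\min\{1,k/\sqrt{k+1}\}>1/2$, so $\mathsf C_{\rm ad}(T)=\infty$. Theorem 4.1 concludes the proof. ∎

### A.5 Proof of Corollary 6.4

**Upper bounds.** Let $T=T_+$. Each common action has probability at least $1/A$, so $\sum_a1/p_{sa}\le2/p$. By Lemma B.1,
$$\mathsf C_{\rm ad}(T)\le2e^{-m/T}\sum_{s,a}(1+T/p_{sa})\le8STe^{-m/T}/p.$$
Since $L\le H$, we also have
$$\mathsf D(2TL/H)\le S(2T-m)_+/p\le STe^{1-m/T}/p.$$
Finally, $n_s=\lceil3T\log A/p\rceil$ makes every $F_s(n_s)$ vanish. Theorem 6.1 gives both upper bounds.

**Lower bounds.** Let $T=T_-$, so that $e^{-m/T}\ge A^{-1/2}$. For $n\le T/p$, we have $F_s(n)\ge e^{-1-m/T}\ge1/A$, and hence $\sum_sF_s(n)\ge1$. Thus $\mathsf C_{\rm ad}(T)>T/p$, and its defining inequality gives
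$$\mathsf C_{\rm ad}(T)\ge\frac{\mathsf C_{\rm ad}(T)+1}2\ge\frac{ST}pe^{-1-m/T}.$$

If $\sum_sF_s(n_s)\le1/2$, then at most $A/2=S/2$ states have $F_s(n_s)>0$. Every other state has $m+n_sp>T\log A$, so $n_s\ge T\log A/(2p)$. Hence $\mathsf C_{\rm na}(T)\ge ST\log A/(4p)$. Theorem 4.1 gives both lower bounds. ∎

## B Technical Lemmas

**Lemma B.1 (Elementary bounds).** *We have $\mathsf C_{\rm ad}\le2\Sigma$, where $\Sigma=\sum_s\sum_{n\ge0}F_s(n)$. If $\mathsf C_{\rm ad}<\infty$, then $b_s'=\min\{n:f_s(n)\le1/2\}$ satisfies $\sum_sb_s'\le\mathsf C_{\rm ad}$.*

*Proof.* If $\Sigma$ is finite, then $k=\lfloor2\Sigma\rfloor$ is feasible in the definition of $\mathsf C_{\rm ad}$. For the second claim, put $K=\mathsf C_{\rm ad}+1$. We have $F_s(n)>1/2$ for $n<b_s'$, while $\sum_s\sum_{n<K}F_s(n)\le K/2$. Hence $\sum_s\min\{b_s',K\}<K$, which forces $\sum_sb_s'\le K-1$. ∎

**Lemma B.2 (Model perturbation).** *Suppose an empirical MDP has $|\widehat r_x-r_x|\le\alpha$ and $\mathrm{TV}(\widehat P_x,P_x)\le\alpha$ for all rows.*

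*(a) For every $\pi$ and $g$, we have $|\langle\widehat d^\pi-d^\pi,g\rangle|\le H^2\alpha\|g\|_\infty$.*

*(b) Let $\xi_x=\widehat r_x-r_x+(\widehat P_x-P_x)V_{h+1}^\star$. Then $|\xi_x|\le H\alpha$, and the policy $\widehat\pi$ obtained by backward induction satisfies*
$$V^\star-V^{\widehat\pi}\le\langle d^\star+d^{\widehat\pi},|\xi|\rangle+4H^3\alpha^2.$$

*Proof.* By induction, the stage-$h$ occupancies differ by at most $(h-1)\alpha$ in total variation. Summing over $h$ proves (a).

For (b), the bound on $\xi_x$ follows from $0\le V_{h+1}^\star\le H-1$. Backward induction then gives $\|\widehat V_h^\star-V_h^\star\|_\infty\le H^2\alpha$. Define $\zeta_x$ like $\xi_x$, with $\widehat V_{h+1}^\star$ in place of $V_{h+1}^\star$, so that $|\zeta_x-\xi_x|\le2H^2\alpha^2$. For every row,
$$\widehat V_h^\star(s)\ge r_x+P_x\widehat V_{h+1}^\star+\zeta_x,$$
with equality when $a=\widehat\pi_h(s)$. Unrolling under the true dynamics gives $\widehat V^\star\ge V^\star+\langle d^\star,\zeta\rangle$ and $\widehat V^\star=V^{\widehat\pi}+\langle d^{\widehat\pi},\zeta\rangle$. Subtract, and use the fact that each occupancy has total mass $H$. ∎

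**Lemma B.3 (Total variance).** *For every policy $\pi$, and for $U_h=V_h^\star$ or $U_h=V_h^\pi$,*
$$\sum_xd_x^\pi\,\mathrm{Var}_x\big(R+U_{h+1}(S')\big)\le H^2.$$

*Proof.* This is the standard total-variance bound. Let $Q_x=r_x+P_xU_{h+1}$. If $d_x^\pi>0$, then $0\le Q_x\le U_h(s)\le H$, so $U_h(s)^2-Q_x^2\le2H(U_h(s)-Q_x)$. Also $(R+U_{h+1}(S'))^2\le U_{h+1}(S')^2+2HR$. The variance at $x$ is therefore at most
$$P_xU_{h+1}^2-U_h(s)^2+2H\big(U_h(s)-P_xU_{h+1}\big).$$
Summed against $d^\pi$, this telescopes to $\sum_s\rho(s)\big(2HU_1(s)-U_1(s)^2\big)\le H^2$. ∎

**Lemma B.4 (Time-uniform envelopes).** *Let $X_1,X_2,\dots$ be i.i.d., bounded and centered, with running means $\bar X_N$.*

*(a) If $X_1$ has range at most $1$, then $\mathbb P(\exists N\ge N_0:\bar X_N\ge w)\le e^{-2N_0w^2}$ for $w>0$.*

*(b) Suppose $|X_1|\le H$. Let $v=\mathrm{Var}(X_1)+H$ and $Y=\min\{1/H,\ \sup_{N\ge\mu/5}\bar X_N^2/v\}$. For $0<\lambda\le\mu/28$ and $y_0\ge0$,*
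$$\mathbb Ee^{\lambda(Y-y_0)_+}\le1+2e^{-\mu y_0/14}.$$

*Proof.* Let $\phi(\beta)=\log\mathbb Ee^{\beta X_1}$. Ville's inequality, applied to the martingale $\exp(N\beta\bar X_N-N\phi(\beta))$, gives
$$\mathbb P(\exists N\ge N_0:\bar X_N\ge w)\le\exp\Big(-N_0\sup_{\beta\ge0}\big(\beta w-\phi(\beta)\big)\Big).$$
Hoeffding's bound on $\phi$ proves (a).

For (b), Bernstein's bound shows that the supremum is at least $w^2/(2\mathrm{Var}(X_1)+2Hw/3)$. Take $w=\sqrt{yv}$ with $y\le1/H$. Then $Hw\le\sqrt{Hv}\le v$, so the supremum is at least $3y/8$. Treating both signs, and recalling that $Y\le1/H$, we get $\mathbb P(Y>y)\le2e^{-\mu y/14}$ for all $y\ge0$. Consequently,
$$\mathbb Ee^{\lambda(Y-y_0)_+}=1+\int_0^\infty\lambda e^{\lambda y}\,\mathbb P(Y>y_0+y)\,dy\le1+\frac{2\lambda e^{-\mu y_0/14}}{\mu/14-\lambda}\le1+2e^{-\mu y_0/14}.\qquad∎$$
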